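# Cross-validation for atomless measures, with connections to dimension spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares cross-validation for an independent sample from an arbitrary atomless probability measure $\mu$ on $\mathbb R^p$. The bandwidth is scalar, and the kernel is a Lipschitz, radially nonincreasing density with finite variance. We prove that the selected bandwidth satisfies $\liminf\log n/\log(1/\hat h_n)=\min(\sigma,p+4)$ almost surely, where $\sigma$ is the Sobolev dimension of $\mu$. In particular, it gives a strongly consistent estimator of the correlation dimension whenever that dimension exists.

If $\mu$ has a density, the cross-validated estimate is consistent in $L^1$ if and only if the Fourier energy of $\mu$ in the shell $t\le|\xi|\le2t$ tends to zero. It is therefore inconsistent for the $\chi^2_1$ distribution.

The estimator of correlation dimension remains consistent along almost every orbit of an exponentially mixing Lipschitz map of a compact set. For independent data, cross-validated histograms recover every Rényi dimension of order $q>0$ that exists.

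*Keywords and Phrases:* Kernel density estimates; Cross-validation; Singular measures; Correlation dimension; Sobolev dimension; Rényi dimension

## 1. INTRODUCTION

Let $X_1,X_2,\dots$ have a common distribution $\mu$ on $\mathbb R^p$, without atoms. They are independent, except in Theorem 3. Write $K_h(x)=h^{-p}K(x/h)$ and

$$\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i).\tag{1}$$

The kernel $K$ always belongs to the following class, which contains the Gaussian, Epanechnikov, biweight and triangular kernels.

**Definition 1** $\mathcal K$ consists of the Lipschitz probability densities on $\mathbb R^p$ that have a finite second moment and are nonincreasing functions of the Euclidean norm $|x|$. We put $R=\int K^2$ and $L=2K-K*K$.

Let $\hat f_h^{-i}$ be the estimate (1) computed without $X_i$. The criterion of Rudemo (1982) and Bowman (1984) is

$$CV_n(h)=\int\hat f_h^2\,dx-\frac2n\sum_{i=1}^n\hat f_h^{-i}(X_i).\tag{2}$$

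For distinct observations, $h^pCV_n(h)$ tends to $R/n>0$ as $h\to0$ and to $-L(0)<0$ as $h\to\infty$. Thus $CV_n$ attains a negative minimum on $(0,\infty)$. Let $\hat h_n$ be any measurable minimizer, and put

$$\hat d_n=\frac{\log n}{\log^+(1/\hat h_n)}\in(0,\infty].\tag{3}$$

We compare $\hat d_n$ with two notions of dimension. Let $\Gamma_h$ be the standard partition of $\mathbb R^p$ into cubes of side $h$.

**Definition 2** For $q>0$, put $\Lambda_q(h)=(\sum_{\gamma\in\Gamma_h}\mu(\gamma)^{1+q})^{1/q}$. The Rényi dimensions $d^-(q)$ and $d^+(q)$ are the lower and upper limits of $\log\Lambda_q(h)/\log h$ as $h\to0$. If they agree, we write $d(q)$.

The correlation dimension is $d(1)$. In its definition $\Lambda_1$ may be replaced by the correlation integral $C(h)=P(|X-Y|\le h)$, where $X,Y$ are independent with law $\mu$.

**Definition 3** (Peres and Schlag, 2000.) Let $\varphi$ be the characteristic function of $\mu$, and $dm=(2\pi)^{-p}|\varphi(\xi)|^2d\xi$. The Sobolev dimension of $\mu$ is

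$$\sigma=\sup\Big\{a;\ \int_{|\xi|\ge1}|\xi|^{a-p}\,dm<\infty\Big\}\in[0,\infty].$$

If $\sigma>p$, then $\mu$ has a density of Sobolev smoothness $s$ for every $s<(\sigma-p)/2$. In all cases (see Lemma 1),

$$d^-(1)=\min(\sigma,p).\tag{4}$$

Our starting point is Frigyesi and Hössjer (1998, 2001). They showed that $\int\hat f_h^{1+q}$ diverges when $\mu$ has a singular part, and related the rate to $d(q)$. They also studied a leave-one-out estimator, which amounts to $n^{-1}\sum_i\hat f_h^{-i}(X_i)^q$. Their dimension estimates use fixed bandwidths and assume exact scaling, and they leave open the case of a bandwidth that shrinks with $n$.

For $q=1$, their two statistics are the two terms of (2). This suggests letting cross-validation choose the scale even when there is no density. Section 2 determines the exponent of the scale it chooses. Section 3 characterizes the densities for which it gives a consistent estimate. Orbits of dynamical systems are treated in Section 4, and general $q>0$ in Section 5. All proofs are in Section 6.

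The classical theory of (2) assumes a bounded density. Hall (1983) proved asymptotic optimality under smoothness conditions, and Stone (1984) removed the smoothness. Van Es (1992) found the behaviour of $\hat h_n$ for densities with jumps and kinks. In the other direction, ties can drive $\hat h_n$ to zero (Silverman, 1986), and Devroye (1989) proved inconsistency for univariate densities with a sufficiently strong pole. We know of no earlier necessary and sufficient condition for consistency, nor of an earlier determination of the order of $\hat h_n$ for singular continuous measures. Rinaldo and Wasserman (2010) allow singular measures, but select the bandwidth by other criteria.

Consistent dimension estimators with prescribed sequences of radii were given by Cutler (1991), Serinko (1994) and Cholaquidis *et al.* (2024). Barros *et al.* (2019) relate the correlation dimension to the shortest distance between two orbits.

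## 2. THE ORDER OF THE CROSS-VALIDATED BANDWIDTH

**THEOREM 1** *For every atomless $\mu$ and every $K\in\mathcal K$,*

$$\liminf_{n\to\infty}\hat d_n=\min(\sigma,p+4)\quad\text{a.s.}\tag{5}$$

*The lower limit is a limit in each of the following cases:*

(i) *$d(1)$ exists and is less than $p$;*

(ii) *$p<\sigma<p+4$ and $m(|\xi|\ge t)=t^{p-\sigma+o(1)}$ as $t\to\infty$;*

(iii) *$\sigma\ge p+4$.*

The familiar rule $h\approx n^{-1/(p+2s)}$ for a density of smoothness $s\le2$ thus continues to negative $s$. There $p+2s$ is the correlation dimension. By (4), we obtain an estimator that needs no choice of scales.

**COROLLARY 1** *For every atomless $\mu$, $\liminf\min(p,\hat d_n)=d^-(1)$ a.s. If $d(1)$ exists, then $\min(p,\hat d_n)\to d(1)$ a.s.*

When $C$ is asymptotic to a power, the constant can also be found. Write $L(x)=l(|x|)$.

**PROPOSITION 1** *Suppose $C(h)\sim a_0h^D$ as $h\to0$, with $a_0>0$ and $0<D<p$. Then $\ell_D=D\int_0^\infty l(r)r^{D-1}dr$ is positive, and*

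$$n\hat h_n^D\to\frac{pR}{a_0(p-D)\ell_D}\quad\text{a.s.}\tag{6}$$

This also shows that the error of $\hat d_n$ can be of order $1/\log n$. We claim consistency, not efficiency.

*Example 1* For the uniform measure on the middle-third Cantor set, $\hat h_n=n^{-\log3/\log2+o(1)}$.

*Example 2* Let $\mu$ have a continuous density on a compact smooth submanifold of dimension $0<D<p$. Then (6) applies and $nC(\hat h_n)$ has a finite limit. The selected window around an observation contains, on average, a bounded number of other observations.

*Remark 1* If $\mu$ had an atom, then a.s. $CV_n(0+)=-\infty$ for all large $n$, by (12) and Lemma 3. With the convention $\hat h_n=\hat d_n=0$, formula (5) would still hold, since $\sigma=0$.

## 3. CONSISTENCY OF THE DENSITY ESTIMATE

**THEOREM 2** *Let $\mu$ have an arbitrary density $f$, and let $K\in\mathcal K$. The following are equivalent:*

(i) $\int|\hat f_{\hat h_n}-f|\,dx\to0$ *almost surely;*

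(ii) $\int|\hat f_{\hat h_n}-f|\,dx\to0$ *in probability;*

(iii) $n\hat h_n^p\to\infty$ *almost surely;*

(iv) *as $t\to\infty$,*

$$e(t):=m(t\le|\xi|\le2t)\to0.\tag{7}$$

Condition (7) does not involve the kernel. It holds if $f\in L^2$ and fails if $d^-(1)<p$. Neither implication can be reversed, as the next examples show.

*Example 3* The gamma distribution with shape $\alpha$ has $|\varphi(\xi)|^2=(1+\xi^2)^{-\alpha}$, so $\sigma=2\alpha$. Cross-validation is consistent exactly when $\alpha>1/2$. The $\chi_1^2$ distribution has shape $1/2$ and $d(1)=1$, and the estimate is inconsistent. We show in Section 6 that $n\hat h_n\to2\pi R$ a.s. for this distribution. With the Gaussian kernel, the limit is $\sqrt\pi$.

*Example 4* By Pólya's criterion, there is a density on $\mathbb R$ with $|\varphi(\xi)|^2\sim c/(|\xi|\log|\xi|)$. It is not square integrable, so every estimate (1) has infinite integrated squared error. Nevertheless, cross-validation is strongly consistent in $L^1$.

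## 4. ORBITS OF DYNAMICAL SYSTEMS

Let $\|u\|_{\rm Lip}$ be the sum of the supremum norm and the Lipschitz constant of $u$.

**THEOREM 3** *Let $T$ be a Lipschitz map of a compact set $\Omega\subset\mathbb R^p$ into itself, with an atomless invariant probability measure $\mu$. Suppose there are $c>0$ and $0<\theta<1$ such that*

$$|\operatorname{Cov}_\mu(u,v\circ T^k)|\le c\,\theta^k\|u\|_{\rm Lip}\|v\|_{\rm Lip}\tag{8}$$

*for all Lipschitz $u,v$ and all $k\ge0$. Then both conclusions of Corollary 1 hold for $X_i=T^ix$ and $\mu$-almost every $x$.*

Condition (8) holds for the Sinai–Ruelle–Bowen measures of mixing Axiom A attractors (Bowen, 1975) and of Hénon maps with Benedicks–Carleson parameters (Benedicks and Young, 2000). Pairs of observations that are close in time need not be removed from (2).

## 5. ESTIMATION OF THE DIMENSION SPECTRUM

Let $\tilde f_h$ be the histogram estimator on $\Gamma_h$. Cross-validating the density power divergence of Basu *et al.* (1998) gives

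$$CV_n^q(h)=q\int\tilde f_h^{1+q}dx-\frac{1+q}n\sum_{i=1}^n\tilde f_h^{-i}(X_i)^q.\tag{9}$$

Let $\tilde h_n$ minimize (9) over $h=1,\frac12,\frac14,\dots$, and put $\tilde d_n(q)=\min(p,\log n/\log(1/\tilde h_n))$.

**THEOREM 4** *For independent observations from any atomless $\mu$, and each $q>0$, $\liminf\tilde d_n(q)=d^-(q)$ a.s. If $d(q)$ exists, then $\tilde d_n(q)\to d(q)$ a.s.*

We do not treat $q\le0$, or dependent data when $q\ne1$.

## 6. PROOFS

The letter $c$ denotes positive, nonrandom constants that do not depend on $n$ or on the bandwidth and may change from place to place. The sign $\asymp$ denotes two-sided bounds by such constants. "Eventually" means almost surely for all large $n$.

Each $K\in\mathcal K$ has a representation

$$K(x)=\int_0^\infty I(|x|\le\rho)\,d\nu(\rho),\qquad\int(1+\rho^{p+2})\,d\nu<\infty.\tag{10}$$

Hence $K(x)\le c|x|^{-p-2}$ and $\nabla K\in L^1$. By the inequality of Anderson (1955), the integral of $K$ over the ball $B(y,t)$ is nonincreasing in $|y|$. It follows that $K*K\in\mathcal K$.

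The Fourier transform $\kappa(|\xi|)$ of $K$ satisfies $1-\kappa(t)\asymp\min(1,t)^2$ and $|\kappa(t)|\le c/t$. That of $L$ is $\lambda=1-(1-\kappa)^2$, so

$$1-\lambda(t)\asymp\min(1,t)^4,\qquad|\lambda(t)|\le c/t.\tag{11}$$

Let $\hat\mu$ be the empirical measure. Put $U_n(g)=\frac1{n(n-1)}\sum_{i\ne j}g(X_i-X_j)$ and $\hat C_n(r)=U_n(I(|\cdot|\le r))$. Then

$$CV_n(h)=\frac R{nh^p}-U_n(L_h)-\frac1nU_n((K*K)_h).\tag{12}$$

Finally, put

$$W(h)=h^{-p}C(h),\qquad G(h)=EL_h(X-Y),\qquad G^*(h)=\sup_{u\ge h}G(u).$$

The first lemma collects standard comparisons.

**LEMMA 1** *For any probability measure $\mu$, any $h>0$ and $\rho\ge1$,*

$$\begin{gathered}C(\rho h)\le c\rho^pC(h),\qquad EK_h(X-Y)\asymp W(h),\\ \sup_x\mu(B(x,h))+h^p\sup_x(K_h*\mu)(x)\le cC(h)^{1/2},\end{gathered}\tag{13}$$

$$m(|\xi|\le1/h)\le cW(h)\le c\int e^{-h^2|\xi|^2/2}dm,\tag{14}$$

*with constants depending only on $p$ and $K$. Moreover, (4) holds. If $\mu$ has a density in $L^2$, then $W$ is bounded. Otherwise $W(h)\to\infty$ as $h\to0$.*

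*Proof* Use cubes of side $h/\sqrt p$, so that $C(h)\ge\sum\mu(\gamma)^2$. Each cube is within distance $\rho h$ of at most $c\rho^p$ cubes. The inequality $2\mu(\gamma)\mu(\gamma')\le\mu(\gamma)^2+\mu(\gamma')^2$ gives the first bound. Also $\mu(B(x,h))^2\le C(2h)$. The rest of (13) follows by integration in (10).

For the Gaussian kernel, $EK_h(X-Y)=\int e^{-h^2|\xi|^2/2}dm$. This gives (14) and the last two assertions. It also shows, for $a<p$, that $C(h)=O(h^a)$ if and only if $m(|\xi|\le t)=O(t^{p-a})$. Since $C(h)\ge ch^p$ for $h\le1$ by (13), we obtain (4). ∎

Applying (13) to $\hat\mu$, with the kernels $K$ and $K*K$, gives

$$U_n(K_h)+\int\hat f_h^2\le ch^{-p}(\hat C_n(h)+1/n).\tag{15}$$

If $\mu$ has a density $f\in L^2$, then by (11),

$$G(h)=\|f\|_2^2-b(h),\qquad b(h):=\|K_h*f-f\|_2^2\asymp\int\min(1,h|\xi|)^4dm.\tag{16}$$

The kernel $L$ may change sign, so (13) gives no lower bound for $G$. Averaging over bandwidths restores positivity.

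**LEMMA 2** *There is an $\varepsilon>0$ such that, for all $x$ and $h$,*

$$\int_h^\infty L_u(x)\,\varepsilon h^\varepsilon u^{-1-\varepsilon}du\ge ch^{-p}I(|x|\le h).$$

*Consequently, for every $\mu$ and every data set,*

$$G^*(h)\asymp W(h),\qquad\sup_{u\ge h}U_n(L_u)\ge ch^{-p}\hat C_n(h).\tag{17}$$

*Proof* By continuity we may assume $t=|x|/h>0$. The integral equals $\varepsilon h^{-p}t^{-p-\varepsilon}F_\varepsilon(t)$, where

$$F_\varepsilon(t)=\int_0^tl(r)r^{p+\varepsilon-1}dr.$$

Since $L(0)\ge K(0)>0$, we have $l\ge c$ on some interval $[0,t_0]$. Anderson's inequality gives $\int_{B(0,t)}K*K\le\int_{B(0,t)}K$, and thus $\int_{B(0,t)}L\ge\int_{B(0,t)}K$. So $F_0\ge c$ on $[t_0,\infty)$.

By dominated convergence, $F_\varepsilon\to F_0$ uniformly as $\varepsilon\to0$. For small $\varepsilon$ we therefore have $F_\varepsilon(t)\ge c\min(1,t)^{p+\varepsilon}$, which proves the inequality.

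The weight is a probability density on $[h,\infty)$, so the lower bounds in (17) follow. For $u\ge h$, (13) gives $G(u)\le cW(u)\le cW(h)$. ∎

**LEMMA 3** *Let $\delta=1/16$. For independent observations from any probability measure, eventually*

$$|\hat C_n(r)-C(r)|\le n^{-\delta}(C(r)+1/n)\quad\text{for all }r\ge0.$$

*Proof* By (13), $E\mu(B(X,r))^2\le cC(r)^{3/2}$. The variance formula for $U$-statistics gives

$$\operatorname{Var}\hat C_n(r)\le c\Big(\frac{C(r)^{3/2}}n+\frac{C(r)}{n^2}\Big)\le cn^{-1/2}(C(r)+1/n)^2.$$

By passing to limits, this also holds at $r=0$ and for the left limits $r-$.

Put $\eta=n^{-1/15}$, $t_j=((1+\eta)^j-1)/n$ and $r_j=\inf\{r\ge0;C(r)\ge t_j\}$. Only $O(\eta^{-1}\log n)$ of the $r_j$ are finite. By Chebyshev's inequality, $|\hat C_n-C|\le\eta(C+1/n)$ at all $r_j$ and $r_j-$, except with probability $O(n^{-3/10}\log n)$.

On $[r_j,r_{j+1})$ we have $t_j\le C\le t_{j+1}=t_j+\eta(t_j+1/n)$. By monotonicity the bound extends to all $r$, with $3\eta$ in place of $\eta$.

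The exceptional probabilities are summable along $n=k^4$. The other $n$ follow because $n(n-1)\hat C_n(r)$ is nondecreasing in $n$, and consecutive fourth powers have ratio $1+O(n^{-1/4})$. ∎

**LEMMA 4** *Eventually, for all $h>0$,*

$$\Big|CV_n(h)-\frac R{nh^p}+G(h)\Big|\le cn^{-\delta}\Big(W(h)+\frac1{nh^p}\Big),\tag{18}$$

$$G^*(h)\le(1+cn^{-\delta})G^*(\hat h_n)+\frac{3R}{nh^p},\tag{19}$$

*and $C(\hat h_n)\ge c/n$. Moreover, $\hat h_n\to0$ a.s.*

*Proof* Integrate Lemma 3 using (10), for both $K$ and $K*K$, and insert the result in (12). This gives (18). Since $CV_n(\hat h_n)<0$ and $G\le cW$, it follows that $C(\hat h_n)\ge c/n$. By (17) and (18),

$$-(1+cn^{-\delta})G^*(\hat h_n)\le CV_n(\hat h_n)\le\inf_{u\ge h}CV_n(u)\le\frac{2R}{nh^p}-(1-cn^{-\delta})G^*(h),$$

which gives (19).

Let $n\to\infty$ and then $h\to0$ in (19). We get $G^*(\hat h_n)\to G^*(0+)$. But $G^*(h)<G^*(0+)$ for each $h>0$. This follows from (16) if there is a density in $L^2$, and from $G^*(0+)=\infty$ otherwise. Hence $\hat h_n\to0$. ∎

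For smooth densities, (18) is too crude. The next lemma follows the scheme of Stone (1984), with a variance estimate that does not need $f$ to be bounded.

We use the following consequence of the exponential inequality of Giné, Latała and Zinn (2000). Let $g$ be bounded and symmetric, with $Eg(X,y)=0$ for all $y$. Put

$$A=\|g\|_\infty+\big(n\sup_yEg(X,y)^2\big)^{1/2}+n\big(Eg(X,Y)^2\big)^{1/2}.$$

Then, with a universal constant $c$,

$$P\Big(\Big|\sum_{i\ne j}g(X_i,X_j)\Big|>tA\Big)\le c\exp(-t^{1/2}/c),\qquad t\ge1.\tag{20}$$

**LEMMA 5** *Let $\mu$ have a density $f\in L^2$. Put $M_n(h)=b(h)+R/(nh^p)$ and $\tau_n=\inf_hM_n(h)$. Eventually,*

$$M_n(\hat h_n)\le(1+cn^{-1/40})\tau_n.$$

*Proof* By (16), $\tau_n\to0$, and for large $n$ the infimum is attained at some $h^*$. Also $b(h)\ge c\min(1,h)^4$, so $n\tau_n\ge cn^{p/(p+4)}\ge cn^{1/5}$.

Fix $h$, and put $\eta=n^{-1/40}$, $M=M_n(h)+\tau_n$ and $Q=nM$. Then $Q\ge cn^{1/5}$, and $u^{-p}\le Q/R$ for $u\in\{h,h^*\}$. Hoeffding's decomposition is

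$$U_n(L_u)=G(u)+2\int L_u*f\,d(\hat\mu-\mu)+D_n(u),$$

with $D_n(u)$ a degenerate $U$-statistic.

The linear part of $U_n(L_h)-U_n(L_{h^*})$ involves $\psi=(L_h-L_{h^*})*f$. Put $z_u=f-L_u*f$. Then $\|z_u\|_2^2\le4b(u)$ and

$$\psi=L_h*z_{h^*}-L_{h^*}*z_h.$$

The Cauchy–Schwarz inequality gives $|L_u|*f\le cu^{-p/2}$, and also

$$\int(L_u*z)^2f\le\|L\|_1\int z^2\,(|L_u|*f)\le cu^{-p/2}\|z\|_2^2.$$

Thus $\|\psi\|_\infty\le cQ^{1/2}$ and $E\psi(X)^2\le cQ^{1/2}M$. By Bernstein's inequality,

$$P\Big(\Big|\int\psi\,d(\hat\mu-\mu)\Big|>\eta M\Big)\le2\exp(-c\eta^2Q^{1/2})\le2\exp(-cn^{1/20}).$$

For the degenerate part, we have

$$\|L_u\|_\infty\le cu^{-p},\qquad\sup_yEL_u(X-y)^2\le cu^{-3p/2},\qquad EL_u(X-Y)^2\le cu^{-p}.$$

The last bound holds because $X-Y$ has a density bounded by $\|f\|_2^2$. Hence $A\le c(Q+n^{1/2}Q^{3/4}+nQ^{1/2})\le cn^{-1/10}n^2M$. By (20), $P(|D_n(u)|>\eta M)$ tends to zero faster than any power of $n$, uniformly in $h$.

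By Lemma 3, the last term of (12) at $h$ and at $h^*$ is eventually at most $c(1+M)/n\le\eta M$ in size, simultaneously for all $h$. Consequently, eventually

$$|CV_n(h)-CV_n(h^*)-M_n(h)+\tau_n|\le c\eta(M_n(h)+\tau_n)\tag{21}$$

on any prescribed grid with polynomially many points.

Lemma 4 and the boundedness of $W$ place $\hat h_n$ in $[n^{-2},1]$. For $1\le\rho\le2$,

$$|K(x)-K(\rho x)|\le c\min((\rho-1)|x|,|x|^{-1})\le c(\rho-1)^{1/2},$$

and likewise for $K*K$. Take a geometric grid in $[n^{-2},1]$ with ratio $1+n^{-4p-2}$. Between grid points, $CV_n$ and $M_n$ vary by $O(1/n)=o(\eta\tau_n)$. So (21) holds at $\hat h_n$, and $CV_n(\hat h_n)\le CV_n(h^*)$ completes the proof. ∎

*Proof of Theorem 1* We work on the event of probability one on which the preceding lemmas hold.

*Case 1: $\mu$ has no density in $L^2$.* Then $\sigma=d^-(1)\le p$. Since $C(\hat h_n)\ge c/n$ and $\hat h_n\to0$, we have $\liminf\hat d_n\ge\sigma$.

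Suppose the inequality is strict. Then $\hat h_n\ge n^{-1/a}$ for all large $n$ and some $a>\sigma$ with $a\ne p$. By (19),

$$G^*((2n)^{-1/a})\le(1+cn^{-\delta})G^*(n^{-1/a})+cn^{p/a-1}.$$

Iterate along powers of two. The product of the factors converges, so $W(h)\asymp G^*(h)=O(1+h^{a-p})$. If $a>p$, then $W$ is bounded. If $a<p$, then $d^-(1)\ge a$. Both are contradictions, and (5) follows.

Under (i), take $a>d(1)$ and $r=n^{-1/a}$. Then $nC(r)\to\infty$, so (17) and (19) give $W(\hat h_n)\ge cW(r)$. Since $W(h)=h^{d(1)-p+o(1)}$ with a negative exponent, $\hat h_n\le r^{1-o(1)}$. Thus $\limsup\hat d_n\le a$.

*Case 2: $\mu$ has a density in $L^2$.* Put $\bar\sigma=\min(\sigma,p+4)$. By (16),

$$\bar\sigma=\sup\{a\ge p;\ b(h)=O(h^{a-p})\text{ as }h\to0\}.\tag{22}$$

For $a$ in this set, $\tau_n\le M_n(n^{-1/a})\le cn^{p/a-1}$. Lemma 5 gives $R/(n\hat h_n^p)\le2\tau_n$, and hence $\hat h_n\ge cn^{-1/a}$. So $\liminf\hat d_n\ge\bar\sigma$.

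Suppose that $\hat h_n\ge n^{-1/a}$ for all large $n$ and some $a>\bar\sigma$. Then

$$\tau_n\le M_n(\hat h_{2n})=M_{2n}(\hat h_{2n})+\frac R{2n\hat h_{2n}^p}\le(1+cn^{-1/40})\tau_{2n}+cn^{p/a-1}.$$

Since $a>p$ and $\tau_n\to0$, iteration gives $\tau_n\le cn^{p/a-1}$. The integral in (16) is nondecreasing in $h$, so

$$b(n^{-1/a})\le cb(\hat h_n)\le cn^{p/a-1}.$$

This implies $b(h)=O(h^{a-p})$, contradicting (22). Thus (5) holds.

Under (ii) or (iii), (16) gives $b(h)=h^{\bar\sigma-p+o(1)}$ with $\bar\sigma>p$. Then $b(\hat h_n)\le2\tau_n\le n^{p/\bar\sigma-1+o(1)}$ yields $\limsup\hat d_n\le\bar\sigma$. ∎

*Proof of Proposition 1* The function $|x|^{D-p}$ is a mixture of indicators of centred balls. As in Lemma 2, $\int L|x|^{D-p}dx\ge\int K|x|^{D-p}dx$, so $\ell_D>0$.

We have $C(r)\le cr^D$ for all $r$. By (10) and dominated convergence, $G(h)\sim a_0\ell_Dh^{D-p}$. By (18), almost surely

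$$n^{1-p/D}CV_n(tn^{-1/D})\to t^{-p}(R-a_0\ell_Dt^D)$$

locally uniformly in $t>0$. The limit has a negative minimum, attained only where $t^D$ equals the right side of (6).

The left side is eventually at least $t^{-p}(R/2-ct^D)$ for all $t$. Its minimizers therefore stay in a compact subset of $(0,\infty)$, and (6) follows. ∎

Theorem 2 rests on the following deterministic fact.

**LEMMA 6** *Condition (7) is equivalent to*

$$G^*(h/2)-G^*(h)\to0\quad\text{as }h\to0.\tag{23}$$

*Proof* Either condition implies $m(|\xi|\le t)=O(\log t)$; for (23), use (14) and (17). By (11) and Fourier inversion, $G(h)=\int\lambda(h|\xi|)\,dm$, with absolute convergence.

Assume (7). Then $e$ is bounded, and by dominated convergence

$$|G(h/2)-G(h)|\le c\sum_{j\in\mathbb Z}\min(2^{4j},2^{-j})\,e(2^j/h)\to0.$$

Given $\eta>0$, choose $h_0$ such that the left side is at most $\eta$ for $h\le h_0$. For $h\le h_0/2$,

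$$G^*(h/2)\le\max(G^*(h_0/2),G^*(h)+\eta)=G^*(h)+\eta.$$

This proves (23).

Conversely, assume (23). Then there is a function $\omega(h)\to0$ such that

$$G^*(uh)\le G^*(h)+\omega(h)(1+\log(1/u)),\qquad0<u\le1.\tag{24}$$

For $0<\varepsilon\le1/2$, put $\bar\lambda(t)=\int_0^1\lambda(ut)\,\varepsilon u^{\varepsilon-1}du$. We claim that, for small $\varepsilon$,

$$\bar\lambda(t)\ge\lambda(\rho t)+cI(1\le t\le2)\quad\text{for all }t\ge0,\ \rho\ge1.\tag{25}$$

By (11), there are constants $0<c_1<1$, $c_2$ and $c_3$, independent of $\varepsilon$, with the following properties. For $t<1$,

$$1-\bar\lambda(t)\le c_2\varepsilon t^4,\qquad1-\lambda(\rho t)\ge c_1t^4.$$

For $t\ge1$,

$$\bar\lambda(t)=\varepsilon t^{-\varepsilon}\int_0^t\lambda(v)v^{\varepsilon-1}dv\ge(1-c_2\varepsilon)t^{-\varepsilon},$$

$$\lambda(\rho t)\le\min(1-c_1,c_3/t)\le(1-c_1)^{1-\varepsilon}c_3^\varepsilon\,t^{-\varepsilon}.$$

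As $\varepsilon\to0$, the two coefficients of $t^{-\varepsilon}$ tend to $1$ and $1-c_1$. This proves (25).

Integrate (25), with $t=h|\xi|$, against $m$, and take the supremum over $\rho$. Fubini's theorem applies because $\int\min(1,|\xi|^{-\varepsilon})dm<\infty$. With (24), we obtain

$$G^*(h)+c\,e(1/h)\le\int_0^1G(uh)\,\varepsilon u^{\varepsilon-1}du\le G^*(h)+\omega(h)(1+1/\varepsilon).$$

This gives (7). ∎

*Proof of Theorem 2* (iv)⇒(iii). Write $s=1/(nh^p)$. By (23) and (17), $W(h)\le c(1+\log^+(1/h))\le c(\log n+s)$. Thus (18) becomes

$$CV_n(h)=Rs-G(h)+o(1)(1+s)\quad\text{a.s., uniformly in }h.\tag{26}$$

Fix $\eta>0$ and put $h_0=(n\eta)^{-1/p}$. The bandwidths $h\ge h_0$ show that

$$CV_n(\hat h_n)\le R\eta-G^*(h_0)+o(1).$$

For $s\ge4\eta$, (24) gives $G(h)\le G^*(h_0)+o(1)s$, uniformly. Eventually $CV_n(h)\ge2R\eta-G^*(h_0)$ for all these $h$. Hence $n\hat h_n^p>1/(4\eta)$ eventually.

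(iii)⇒(i). By Devroye and Györfi (1985, Chapter 6, Theorem 1), a kernel estimate is strongly $L^1$ consistent for every density if its data-dependent bandwidth satisfies $h_n+1/(nh_n^p)\to0$ a.s. Here $\hat h_n\to0$ by Lemma 4. Clearly (i) implies (ii).

(ii)⇒(iv). Keep $\eta$ and $h_0$ as above, and put $\Delta_n=\inf_{h\le4h_0}\int|\hat f_h-f|$. We first show that $\Delta_n$ stays away from zero.

For $h\le4h_0$ and $|y|>Bh_0$, we have $K_h(y)\le J_{h_0}(y)$, where $J(y)=c|y|^{-p-2}I(|y|>B)$. Choose $B$ so that $\int J\le1/2$. Let $H_n$ be the set of points at distance more than $Bh_0$ from all observations. Then

$$\Delta_n\ge\int_{H_n}(f-J_{h_0}*\hat\mu)\,dx.$$

With $\pi_n(x)=\mu(B(x,Bh_0))$, it follows that

$$E\Delta_n\ge\int\big[(1-\pi_n)^nf-(1-\pi_n)^{n-1}J_{h_0}*f\big]dx.$$

Now $J_{h_0}*f\to(\int J)f$ in $L^1$. By Lebesgue's differentiation theorem, $n\pi_n\to\beta f$ almost everywhere, for a finite constant $\beta$. Therefore

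$$\liminf E\Delta_n\ge\tfrac12\int fe^{-\beta f}>0.$$

Changing one observation changes $\Delta_n$ by at most $2/n$. So $\Delta_n-E\Delta_n\to0$ a.s., by the bounded difference inequality (McDiarmid, 1989).

It follows from (ii) that $P(\hat h_n>4h_0)\to1$. Together with (19), this gives the nonrandom inequality

$$G^*(h_0)\le(1+cn^{-\delta})G^*(4h_0)+3R\eta$$

for all large $n$. Given a small $h$, choose $n$ with $h/4\le h_0\le h/2$. Then

$$G^*(h/2)\le(1+c_\eta h^{p\delta})G^*(h)+3R\eta.$$

Iteration with $\eta=1$ gives $G^*(h)=O(\log(1/h))$. For general $\eta$, the upper limit in (23) is then at most $3R\eta$. So (23) holds, and Lemma 6 gives (iv). ∎

*Proof of the limit in Example 3* For $\chi_1^2$ we have $|\varphi(\xi)|^2=(1+4\xi^2)^{-1/2}$. By (14), $W(h)=O(\log(1/h))$, so (26) holds. By (11),

$$G(h)=\frac1\pi\int_0^\infty\frac{\lambda(v)\,dv}{(h^2+4v^2)^{1/2}}=\frac1{2\pi}\log\frac1h+\text{const}+o(1).$$

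Thus $1/(n\hat h_n)$ tends to the minimizer of $Rs-(2\pi)^{-1}\log s$, which is $1/(2\pi R)$. ∎

Theorems 3 and 4 share their last step. We use the following notation.

- For Theorem 3: $q=1$, $\Lambda=C$, $F_n=CV_n$, and all $h>0$ are admitted.
- For Theorem 4: $\Lambda=\Lambda_q$, $F_n=CV_n^q$, and only $h=2^{-j}$, $j\ge0$, are admitted.

In both settings $\Lambda\le1$ is nondecreasing, $\Lambda(h/2)\ge c\Lambda(h)$, and $\Lambda(h)\ge ch^p$ for $h\le1$. This follows from Lemma 1 and Hölder's inequality. The dimensions $d^\pm(q)$ may be computed along $h=2^{-j}$ (Frigyesi and Hössjer, 2001, Theorem 1 and Corollary 1).

Write $d^-=d^-(q)$, and let $h_n$ minimize $F_n$. Given $a>0$, let $r_n$ be the largest power of two not exceeding $n^{-1/a}$.

**LEMMA 7** *Suppose that, for all rational $a,\varepsilon>0$, the following hold for large $n$:*

(A) *if $a<d^-$, then $F_n(h)\ge0$ for $h\le r_n$;*

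(B) *$-F_n(h)\le cn^\varepsilon h^{-pq}(\Lambda(h)^q+n^{-q})$ for $h\ge r_n$;*

(C) *$-F_n(h_n)\ge r_n^{-pq}(c_1\Lambda(r_n)^q-c_2n^{-q})$, with positive constants $c_1,c_2$.*

*Then $\min(p,\log n/\log^+(1/h_n))$ has lower limit $d^-$. It converges if $d(q)$ exists.*

*Proof* Condition (C) with $a>p$ gives $F_n(h_n)<0$. By (A), the lower limit is at least $d^-$. This settles the case $d^-=p$.

Otherwise take $a>d^-$. Restrict $n$ to a sequence along which $\Lambda(r_n)=r_n^{d^-+o(1)}$, using all $n$ if $d(q)$ exists. Along it, $n\Lambda(r_n)$ grows like a positive power of $n$. For small $\varepsilon$, (B) and (C) show that either $h_n\le r_n$ or

$$h_n^{-pq}\Lambda(h_n)^q\ge cn^{-\varepsilon}r_n^{-pq}\Lambda(r_n)^q=n^{q(p-d^-)/a-\varepsilon+o(1)}.$$

In the second case $h_n\to0$, and the left side is at most $h_n^{-q(p-d^-)-o(1)}$. Since $\varepsilon$ is arbitrary, $h_n\le n^{-1/a+o(1)}$ along the sequence. Let $a$ decrease to $d^-$. ∎

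The unnormalized sums estimated below are nondecreasing in both $n$ and $h$. The estimates also remain valid if $r_n$ is multiplied by a fixed power of two. It therefore suffices to prove them when $n$ and $h$ are powers of two. Along such $n$, exceptional probabilities of order $n^{-\varepsilon}$ are summable, even after a union over $O(\log n)$ values of $h$.

*Proof of Theorem 3* The measure is ergodic and atomless, so the observations are a.s. distinct. Put $P_k(r)=\mu\{x;|x-T^kx|\le r\}$.

Let $r\le1$. For each of the at most $cr^{-p}$ cubes $\gamma\in\Gamma_r$ that meet $\Omega$, choose $0\le u_\gamma\le1$ with $\|u_\gamma\|_{\rm Lip}\le2/r$, equal to one within distance $r$ of $\gamma$ and to zero beyond distance $2r$. For $x,y\in\Omega$,

$$I(|x-y|\le r)\le\sum_\gamma u_\gamma(x)u_\gamma(y)\le cI(|x-y|\le cr).$$

By (8) and (13),

$$P_k(r)\le cC(r)+cr^{-p-2}\theta^k.\tag{27}$$

Use this for $k$ beyond a large multiple of $\log(2/r)$. We get

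$$\sum_{k=1}^nP_k(r)\le cnC(r)+c\log(2/r)\sup_{k\ge1}P_k(r)+cr.\tag{28}$$

*Condition* (B). By (28), $E\hat C_n(h)\le c(C(h)+n^{-1}\log n)$ for $h\ge r_n$. For $h>1$ this is trivial. Now use Markov's inequality, (15) and $-CV_n(h)\le2U_n(K_h)$.

*Condition* (C). Write $r=r_n$. By (12) and (17),

$$-CV_n(\hat h_n)\ge r^{-p}(c\hat C_n(r)-R/n).$$

It suffices to show $\hat C_n(r)+1/n\ge cC(r)$, and we may assume $C(r)\ge1/n$.

Put $g=(K*K)_r*\mu$ and $V=\int g\,d\mu=\|K_r*\mu\|_2^2$. By (13), $V\asymp W(r)\ge c$ and $\sup g\le cVn^{1/2}$. Hence

$$|\operatorname{Cov}(g,g\circ T^k)|\le c\min(V^2n^{1/2},r^{-2p-2}\theta^k).$$

The variance of $\int g\,d\hat\mu$ is therefore at most $cV^2n^{-1/2}\log n$. Except with probability $O(n^{-1/3})$,

$$V/2\le\int g\,d\hat\mu=\int\hat f_r\,(K_r*\mu)\,dx\le\Big(V\int\hat f_r^2\Big)^{1/2}.$$

Together with (15), this gives the required bound.

*Condition* (A). Here $d^->0$. We control short returns by iterating them, as in Collet (2001). Let $\Theta\ge2$ be a Lipschitz constant of $T$. For small $r$, put $k_0=\lfloor\log(1/r)/(4\log\Theta)\rfloor$.

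If $k<k_0$, choose $j$ with $k_0\le jk\le2k_0$. Then $|x-T^kx|\le r$ implies $|x-T^{jk}x|\le\Theta^{jk}r\le r^{1/2}$. By (27), for any $0<\beta\le1/2$,

$$\sup_{k\ge1}P_k(r)\le\sup_{k\ge k_0}P_k(r^\beta)\le cC(r^\beta)+cr^{-\beta(p+2)}\theta^{k_0}.$$

For small $\beta$, this is bounded by a positive power of $r$. Thus (28) gives

$$\sum_{k=1}^nP_k(r)\le cnC(r)+cr^\alpha$$

for some $0<\alpha\le1$. The bound is trivial for $r$ bounded away from zero, so it holds for all $r>0$. Integrating by (10),

$$E[nh^pU_n(K_h)]\le c(nC(h)+h^\alpha).$$

If $a<d^-$ and $h=r_n$, the right side is bounded by a negative power of $n$. Hence $\sup_{h\le r_n}nh^pU_n(K_h)\to0$ a.s. Since $CV_n(h)\ge R/(nh^p)-2U_n(K_h)$, condition (A) follows. Apply Lemma 7. ∎

*Proof of Theorem 4* Let $n_\gamma$ be the number of observations in $\gamma\in\Gamma_h$, and put

$$Z_n(h)=\sum_\gamma n_\gamma^{1+q}I(n_\gamma\ge2).$$

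This is nondecreasing in $n$ and in dyadic $h$. Summing over occupied cubes,

$$n^{1+q}h^{pq}CV_n^q(h)=\sum_\gamma\Big[qn_\gamma^{1+q}-(1+q)n_\gamma\Big(\frac{n(n_\gamma-1)}{n-1}\Big)^q\Big].$$

The fraction lies between $n_\gamma-1$ and $n_\gamma$, and vanishes if $n_\gamma=1$. Also $qk^{1+q}-(1+q)k(k-1)^q\le ck-k^{1+q}/2$ for all $k\ge1$. Therefore

$$qn-(1+q)Z_n(h)\le n^{1+q}h^{pq}CV_n^q(h)\le cn-Z_n(h)/2.\tag{29}$$

In particular a minimizer exists, since a.s. $Z_n(h)=0$ for small $h$.

If $N$ is binomial with mean $y$, then $EN^{1+q}I(N\ge2)$ is at most $cy^2$ for $y\le1$, and at most $cy^{1+q}$ for $y\ge1$. By Jensen's inequality, $\Lambda_q$ is nondecreasing in $q$. Hence

$$EZ_n(h)\le cn\big[(n\Lambda(h))^q+(n\Lambda(h))^{\min(q,1)}\big].$$

Markov's inequality and the first inequality in (29) give (A) and (B).

For (C), take $h=r_n$ and $S=\Lambda(h)^q$. By (29), it suffices to show $Z_n(h)+n\ge cn^{1+q}S$. We may assume $n\Lambda(h)\ge1$.

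Let $g=\mu(\gamma)^q$ on each cube $\gamma$. Then $\int g\,d\mu=S$ and $\sup g\le S^{q/(1+q)}$. So $\int g\,d\hat\mu$ has variance at most $S^2n^{-1/(1+q)}$. Except with probability $O(n^{-1/(1+q)})$, Hölder's inequality gives

$$S/2\le\sum_\gamma\hat\mu(\gamma)\mu(\gamma)^q\le\Big(\sum_\gamma\hat\mu(\gamma)^{1+q}\Big)^{1/(1+q)}S^{q/(1+q)}.$$

Thus $Z_n(h)+n\ge\sum_\gamma n_\gamma^{1+q}\ge cn^{1+q}S$. Lemma 7 completes the proof. ∎
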